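# SCHEDULE-UNIFORM ADAPTATION: THE SHARP COST OF RETAINED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few derivative directions let restricted gradient descent follow full gradient descent to high order in the step budget, for every step schedule at once. We determine how many directions are needed to do better. Consider losses in arbitrary dimension with a unit initial gradient and with derivatives of orders $2,\dots,p+1$ bounded by one. At unit budget, the worst-case dimension of a fixed subspace that serves all schedules is $\exp\Theta(\varepsilon^{-2/(p(2p+1))})$ for parameter error $\varepsilon$. For training-loss error $\varepsilon$, it is $\exp\Theta(\varepsilon^{-2/(4p^2-1)})$. Both exponents equal $2/3$ when only the Hessian is bounded. The lower bounds hold for strongly convex losses with condition number at most three. We also determine the dependence on every budget $B\le1$. As $B\downarrow0$, bounded dimension attains loss error $B^{2p+1}$ and no higher order. Dimension polynomial in $1/B$ attains $B^{2p^2+p+1}$ and no higher order. The upper bounds rest on a dimension-free entropy estimate for the states that gradient descent can reach.

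## 1 INTRODUCTION

An update space is often fixed before the learning-rate schedule is tuned. The same space must then serve every schedule that might be tried. For one known schedule, a few gradients along its trajectory give an adequate space. Another schedule visits other states and meets other gradients. This raises a dimension problem: how many directions must be retained so that the restriction is adequate for all schedules with a given budget?

Anonymous (2027) gives a positive answer at small budgets. For $j\ge2$, that paper builds a space $E_j$ from nested derivatives of the loss at the starting point. Its dimension is bounded in terms of $j$ alone. For a $C^{j+1}$ loss, retaining $E_j$ makes the terminal loss gap $O(B^{2j+1})$, uniformly over all partitions of the budget $B$. This guarantee stops at a remainder set by the smoothness of the loss. It leaves open whether a better space, or a moderately larger one, can go much further.

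We show that further accuracy is very expensive in the worst case, and we find its price. Over a class with fixed derivative bounds, no space of bounded dimension improves the order. Polynomial dimension buys a finite range of additional orders. Beyond that range the dimension is exponential, even when the space is chosen with full knowledge of the loss.

The obstruction is that the state remembers its schedule. Small discretization effects record which intermediate points were visited. A smooth loss can read this record and answer each one with a different direction. Our upper bound measures how much a state can remember at a given resolution, and converts that count into a retained space. The two bounds agree up to constant factors in the logarithm of the dimension.

## 2 RELATED WORK

Experiments suggest that training often needs few directions (Li et al., 2018; Gur-Ari et al., 2018). GaLore uses low-rank gradient projections that are refreshed during training (Zhao et al., 2024). The closest work is Anonymous (2027). We take from it the paired executions, the requirement of uniformity over schedules, the derivative words and the checkpoint reports. That paper tests a given space. We optimize over all spaces.

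The parameter version of our problem concerns the Kolmogorov width of a reachable set. Zuyev et al. (2024) estimate such widths for distributed-parameter control systems. Cohen & DeVore (2016) prove that holomorphic maps preserve polynomial width decay, losing slightly more than one in the exponent. Their proof uses local polynomial approximation, as does our Proposition 2. Petrova & Wojtaszczyk (2022) compare widths and entropy numbers of general compact sets. Here the map has finite smoothness and the only input is the schedule. We obtain matching logarithmic rates, and we also treat the scalar loss, for which a width gives no lower bound. We know of no earlier superpolynomial lower bound for either problem.

Several tools are classical. Composition of derivative words is the B-series calculus (Butcher, 1972). Carrying a rounding error forward is the principle of sigma-delta quantization (Daubechies & DeVore, 2003). Covering by random approximation is Maurey's method (Pisier, 1981). We use the single-term unbiased estimator of Rhee & Glynn (2015) as a code. The resulting half-order gain parallels that of randomized ODE solvers (Heinrich & Milla, 2008). Adjoint weighting comes from goal-oriented error estimation (Becker & Rannacher, 2001). Families of disjoint bumps are standard in entropy lower bounds (Kolmogorov & Tikhomirov, 1959).

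## 3 BACKGROUND AND THE RETENTION PROBLEM

Fix an integer $p\ge1$. Let $\mathcal F_p$ contain the losses $F\in C^{p+1}(\mathbb R^d)$, for all $d$, such that
$$\|\nabla F(0)\|=1,\qquad \sup_x\|D^kF(x)\|\le1\quad(2\le k\le p+1).$$
Vectors have the Euclidean norm and derivatives have the induced operator norm. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that depend only on $p$. They may change between occurrences.

A *schedule* is a finite list of positive steps $\eta_0,\dots,\eta_{N-1}$ with sum at most $B$, where $0<B\le1$. Write $B_t=\sum_{i<t}\eta_i$. For an orthogonal projector $W$, put $P=I-W$. The full and restricted runs are
$$u_0=\bar u_0=0,\qquad u_{t+1}=u_t-\eta_t\nabla F(u_t),\qquad \bar u_{t+1}=\bar u_t-\eta_tW\nabla F(\bar u_t).\tag{1}$$
Each step multiplies $1+\|u_t\|$ by at most $1+\eta_t$, and likewise for $\bar u_t$. Both runs therefore stay in the ball of radius $2$, where $\|\nabla F\|\le3$.

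The *parameter error* of $W$ is the supremum of $\|\bar u_N-u_N\|$ over all schedules. It is the largest bias of a 1-Lipschitz evaluation target. The *loss error* is the supremum of $|F(\bar u_N)-F(u_N)|$. Let $R_{\rm par}(B,\varepsilon)$ be the least $r$ such that every $F\in\mathcal F_p$ admits a projector of rank at most $r$ with parameter error at most $\varepsilon$. Define $R_{\rm loss}(B,\varepsilon)$ in the same way. The projector may depend on $F$, $B$ and $\varepsilon$, but not on the schedule.

A small example shows the role of the schedule. Take $F(s,x,z)=-s-(sx+xz)/2$ and retain the plane $z=0$. The schedule $(1/2,1/2)$ gives $u_2=\bar u_2=(1,1/8,0)$. The schedule $(1/3,1/3,1/3)$ has the same budget, but gives $u_3-\bar u_3=(0,0,1/108)$.

A single known schedule is inexpensive. Subtracting the recursions (1) and applying the discrete Grönwall inequality gives
$$\max_t\|\bar u_t-u_t\|\le3B\max_t\|P\nabla F(u_t)\|.\tag{2}$$
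Split $[0,B]$ into $n$ equal windows. Retain one gradient from each window that contains some $B_t$. The right side of (2) is then at most $9B^2/n$, so rank $\lceil9B^2/\varepsilon\rceil$ suffices. Any larger cost is due to uniformity over schedules.

## 4 THE DIMENSION LAW

Both errors are governed by one spatial resolution $\delta$. A local feature of width $\delta$ can carry a gradient of size $\delta^p$ and a Hessian of size $\delta^{p-1}$. The gradient moves the state by $B\delta^p$. The Hessian can turn that movement into a loss change of size $B^2\delta^{2p-1}$. Put
$$\gamma=\frac2{2p+1},\qquad X=\frac{B^{p+1}}\delta,\qquad H(B,\delta)=\log\frac{2B}\delta+X^\gamma .$$
The quantity $H$ will measure the information that a state holds about its schedule at resolution $\delta$.

**Theorem 1 (Schedule-uniform dimension).** *There are $c_0,c,C>0$, depending only on $p$, such that for $0<B\le1$ and $0<\delta\le c_0B$,*
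$$\begin{aligned}
cH(B,\delta)&\le\log R_{\rm par}(B,\,B\delta^p)\le CH(B,\delta),\\
cH(B,\delta)&\le\log R_{\rm loss}(B,\,B^2\delta^{2p-1})\le CH(B,\delta).
\end{aligned}\tag{3}$$
*The lower bounds persist if the losses must be $C^\infty$ with $\frac14I\preceq D^2F\preceq\frac34I$ and the steps must sum exactly to $B$.*

At $B=1$ the power term dominates. As $\varepsilon\downarrow0$,
$$\log R_{\rm par}(1,\varepsilon)\asymp\varepsilon^{-2/(p(2p+1))},\qquad \log R_{\rm loss}(1,\varepsilon)\asymp\varepsilon^{-2/(4p^2-1)}.$$
Thus no finite number of bounded derivatives guarantees a dimension polynomial in $1/\varepsilon$.

For small budgets, fix $k$, set $\varepsilon=B^k$ and let $B\downarrow0$. The scales $\delta=B$ and $\delta=B^{p+1}$ separate three regimes.

| Required dimension | Parameter error $B^k$ | Loss error $B^k$ |
|---|---|---|
| bounded | $k\le p+1$ | $k\le2p+1$ |
| $B^{-\Theta(1)}$ | $p+1<k\le p^2+p+1$ | $2p+1<k\le2p^2+p+1$ |
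| $\exp(B^{-\Theta(1)})$ | $k>p^2+p+1$ | $k>2p^2+p+1$ |

The first row follows from (3) at $\delta=c_0B$ and monotonicity in $\varepsilon$. The other rows follow by substitution, with constants that also depend on $k$.

The order $2p+1$ obtained by retaining $E_p$ in Anonymous (2027, Theorem 1) is therefore optimal over $\mathcal F_p$ among all spaces of bounded dimension. For $p=2,3$, polynomial dimension raises the orders $5,7$ to $11,22$ and no further. That paper also obtains $o(B^{2p+1})$ by retaining $E_{p+1}$. Its rate depends on the modulus of continuity of $D^{p+1}F$, so it is not uniform over $\mathcal F_p$.

## 5 REACHABLE STATES AND RETAINED SPACES

Let $K_B$ be the set of all states $u_t$ of all full runs. Schedules have arbitrarily many parameters. We first count the states that can be distinguished at resolution $\delta$.

**Proposition 1 (Entropy of the reachable set).** *For $F\in\mathcal F_p$ and $0<\delta\le B\le1$, the set $K_B$ contains a $\delta$-net with at most $\exp(CH(B,\delta))$ points.*

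The proof encodes a run in at most $n$ blocks, using the time scale $h=B/n$. Derivative words describe a short block up to error $h^{p+1}$. Their coefficients are rounded coarsely, and the rounding error is passed to the next block. The remainder is sent by an unbiased random code. The expected message has $O(n)$ bits, and the random errors accumulate to $\sqrt n\,h^{p+1}$. Equating this with $\delta$ gives $n=X^\gamma$. Appendix A gives the proof, including steps longer than $h$.

A space spanned by this net would have accuracy only $\delta$. Local Taylor polynomials improve it to $\delta^p$. The loss bound also needs the terminal sensitivities
$$\lambda_N=\nabla F(u_N),\qquad\lambda_t=(I-\eta_tD^2F(u_t))\lambda_{t+1}.$$
They satisfy $\|\lambda_t\|\le9$.

**Proposition 2 (One space for gradients and sensitivities).** *For $F\in\mathcal F_p$ and $0<\delta\le B\le1$, there is a projector $W$ of rank at most $\exp(CH(B,\delta))$ such that, for every schedule and every $t$,*
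$$\|P\nabla F(u_t)\|\le C\delta^p,\qquad\|P\lambda_t\|\le CB\delta^{p-1}.$$

Appendix B constructs this space.

*Proof of the upper bounds in Theorem 1.* Put $e_t=\bar u_t-u_t$. By (2), $\|e_t\|\le CB\delta^p$. Hence $\|P\nabla F(\bar u_t)\|\le C\delta^p$. Write
$$e_{t+1}=(I-\eta_tD^2F(u_t))e_t+\eta_tP\nabla F(\bar u_t)-\eta_t\varrho_t,$$
where $\varrho_t=\nabla F(\bar u_t)-\nabla F(u_t)-D^2F(u_t)e_t$. We have $\|\varrho_t\|\le2\|e_t\|$ if $p=1$, and $\|\varrho_t\|\le\|e_t\|^2/2$ if $p\ge2$. In both cases $\|\varrho_t\|\le CB\delta^{2p-1}$. Pairing with $\lambda_{t+1}$ and telescoping gives
$$\langle\lambda_N,e_N\rangle=\sum_t\eta_t\big(\langle P\lambda_{t+1},P\nabla F(\bar u_t)\rangle-\langle\lambda_{t+1},\varrho_t\rangle\big)=O(B^2\delta^{2p-1}).$$
The loss gap differs from $\langle\lambda_N,e_N\rangle$ by at most $\|e_N\|^2/2\le CB^2\delta^{2p}$. Replacing $\delta$ by $\delta/C$ removes the constants from both errors. It changes $H$ by at most a constant factor. □

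## 6 SCHEDULES THAT FORCE NEW DIRECTIONS

The hard loss has a clock coordinate, $n$ memory coordinates and many output coordinates. A schedule either visits or skips each of $n$ clock positions, spaced at scale $h\asymp B/n$. A visit shifts one memory coordinate by about $h^{p+1}$. An error-correcting code then gives exponentially many reachable states at mutual distance at least of order $\sqrt n\,h^{p+1}$. A bump at each state pushes the run along its own output coordinate. A space with small parameter error must nearly contain all of these directions.

The loss bound needs a further argument. A restricted run could compensate for a missing direction by moving differently elsewhere. We therefore switch on an arbitrary subset of the bumps. The terminal losses determine that subset, while restricted runs of low rank have too few approximate descriptions to match all subsets. Appendix C proves both lower bounds and the next two consequences.

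**Corollary 1 (Retaining half of the directions).** *Let $B=1$. For all sufficiently large $d$, some $F\in\mathcal F_p$ on $\mathbb R^d$ with $\frac14I\preceq D^2F\preceq\frac34I$ has the following property. For every projector of rank at most $d/2$, a schedule with at most $C\log d$ steps gives*
$$\|\bar u_N-u_N\|\ge c(\log d)^{-p(2p+1)/2}.$$

By Theorem 1, rank $\sqrt d$ already achieves this order for every loss in $\mathcal F_p$.

The construction also limits calibration. A checkpoint report at a restricted state $y$ is the number $F(y)-F(y-\sigma P\nabla F(y))$, with $\sigma>0$. Anonymous (2027, Section 5) transfers four such reports to all schedules, up to a Taylor remainder. Reducing that remainder through further reports has at least the following cost.

**Corollary 2 (Cost of uniform transfer).** *For $0<B\le1$ and $0<\delta\le c_0B$, there are $G\in\mathcal F_p$ and $W$ such that $P\nabla G=0$ on $\operatorname{ran}W$ and the following holds. Consider a deterministic adaptive procedure that knows $W$ and all restricted runs, obtains checkpoint reports, and never certifies falsely on $\mathcal F_p$. It needs at least $\exp(cH(B,\delta))$ reports to certify $\|P\nabla G(\bar u_t)\|\le\delta^p$ for all schedules.*

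## 7 CONCLUSION AND FUTURE DIRECTIONS

The worst-case dimension of a schedule-uniform update space is set by how much a state can remember about its schedule. Derivative directions give the best order available at bounded dimension. Polynomial dimension extends it to a second threshold, after which the cost is exponential. Asking only for agreement of training losses leaves the cost exponential.

The hard losses are designed examples of high dimension, and the upper bound is an existence result. The theorem concerns fixed linear subspaces and ordinary gradient steps. It does not give the sharp laws for analytic losses, monotone schedules or bilinear adapters. These are natural next cases.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked. No claim relies on a numerical experiment.

## APPENDIX

Appendix A proves Proposition 1. Appendix B proves Proposition 2. Appendix C proves the lower bounds and the corollaries. We use the standard volume bound: a subset of a radius-$R$ ball in a $k$-dimensional normed space contains a $\nu$-net of size at most $(1+2R/\nu)^k$.

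## A ENTROPY OF THE REACHABLE SET

Let $f$ be $-\nabla F$ multiplied by a fixed smooth function of $\|x\|^2$ that equals one for $\|x\|\le2$ and zero for $\|x\|\ge3$. The runs are unchanged. Now $\|D^kf\|\le C$ everywhere for $0\le k\le p$, independently of $d$. Fix an integer $n\ge1$ and put $h=B/n$.

### A.1 Composition of derivative words

Let $\mathcal T$ be the set of rooted trees with at most $p$ vertices. Write $|\tau|$ for the number of vertices. Set $f_\bullet=f$ for the one-vertex tree. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_k$, set $f_\tau=D^kf[f_{\tau_1},\dots,f_{\tau_k}]$. The derivatives of $f_\tau$ are bounded through order $p+1-|\tau|$. For $a\in\mathbb R^{\mathcal T}$, with maximum norm $|a|$, define
$$S_a(x)=x+\sum_{\tau\in\mathcal T}a_\tau h^{|\tau|}f_\tau(x).$$

Expand $h^{|\tau|}f_\tau(S_a(x))$ about $x$ through derivative order $p-|\tau|$. By the product rule, $D^kf_\tau[f_{\tau_1},\dots,f_{\tau_k}]$ is the sum of the words obtained by attaching the $\tau_i$ to vertices of $\tau$. Keep the terms of degree at most $p$ in $h$. The other terms and the Taylor remainder are $O((1+|a|)^ph^{p+1})$. Summing with weights $b_\tau$ gives
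$$S_b(S_a(x))=S_{a+L(a)b}(x)+O\big(|b|(1+|a|)^ph^{p+1}\big).\tag{4}$$
The matrix $L(a)$ has polynomial entries that depend only on $p$. The $(\tau',\tau)$ entry of $L(a)-I$ vanishes unless $|\tau'|>|\tau|$. It involves only coefficients of trees with fewer than $|\tau'|$ vertices. In particular $L(a)-I$ is nilpotent, so $L(a)^{-1}$ is also polynomial.

A gradient step of length $\eta$ is $S_b$ with $b=(\eta/h)\mathbf 1_\bullet$. Start from $y_0=S_a(x)$ with $|a|\le1$. Take steps of total length at most $\min\{mh,1\}$, where $m\ge1$, and call the states $y_t$. Define
$$a^{(0)}=a,\qquad a^{(t+1)}=a^{(t)}+(\eta_t/h)L(a^{(t)})\mathbf 1_\bullet .$$
Induction on the number of vertices bounds these coefficients by $Cm^C$. By (4), step $t$ adds an error $O((\eta_t/h)m^Ch^{p+1})$. Later steps amplify it by at most $\prod_i(1+C\eta_i)\le C$. Hence
$$y_t=S_{a^{(t)}}(x)+O(m^Ch^{p+1}),\qquad|a^{(t)}|\le Cm^C.\tag{5}$$

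### A.2 A code for one block

A *block* is a nonempty list of steps with total length $\ell\le1$ in which the steps before the last sum to less than $h$. Its *size* is $m=\lceil\ell/h\rceil$. Let $\Psi$ denote the map that executes the block.

**Lemma 1 (Block code).** *For each $x\in\mathbb R^d$ and integer $m\ge1$, there is a prefix-free binary code whose words designate points $x'\in\mathbb R^d$, with the following property. For every $|a|\le1$ and every block of size $m$, there are a vector $a'$ with $|a'|\le1$ and a random word of expected length at most $Cm$ such that*
$$S_{a'}(x')=\Psi(S_a(x))+\xi+\beta,$$
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le Cmh^{2p+2},\qquad\mathbb E\|\beta\|\le Cmh^{p+2}.$$

The code does not depend on $a$ or $a'$, and neither vector is transmitted.

*Proof.* **Rounding the coefficients.** By (5), $y=\Psi(S_a(x))$ equals $S_{a^*}(x)+O(m^Ch^{p+1})$ with $|a^*|\le Cm^C$. Round $a^*$ to a point $b$ of a cubic grid with mesh at most one. Put
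$$x^\circ=S_b(x),\qquad a'=L(b)^{-1}(a^*-b),\qquad\rho=y-S_{a'}(x^\circ).$$
If $|a'|\le1$, then (4) gives $\|\rho\|\le Ah^{p+1}$. Here $A=Cm^C\ge m$ does not depend on the mesh. Since $L(b)^{-1}$ is polynomial, a mesh of the form $(Cm^C)^{-1}$ ensures $|a'|\le1/A$. Fix such a mesh. Specifying $b$ takes $O(1+\log m)$ bits.

**The form of the remainder.** Each state $y_t$ at which the block evaluates $f$ has elapsed length less than $h$. Thus (5), with $m=1$, gives $y_t=x+v_t+O(h^{p+1})$, where
$$v_t\in E:=\operatorname{span}\{f_\tau(x):\tau\in\mathcal T\},\qquad v_t=\sigma_tf(x)+O(h^2),\qquad|\sigma_t|\le2h.$$
Write $f(x+v)=T(v)+R(v)$, where $T$ is the Taylor polynomial of degree $p-1$. For $\|v\|\le Ch$ we have $\|DR(v)\|\le Ch^{p-1}$. Therefore
$$f(y_t)=T(v_t)+R(\sigma_tf(x))+O(h^{p+1}).$$
Let $V$ be spanned by $E$, $T(E)$ and the vectors $f_\tau(x^\circ)$. It has dimension at most $C$ and is determined by $x$ and $b$. Substitute the last display into $y=S_a(x)+\sum_t\eta_tf(y_t)$. This gives
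$$\rho=\rho^\circ+O(mh^{p+2}),\qquad\rho^\circ\in V+\sum_t\eta_tR(\sigma_tf(x)),\qquad\|\rho^\circ\|\le CAh^{p+1}.\tag{6}$$

Let $\mathcal A$ contain all vectors with the last two properties in (6), for any positive weights with $\sum_t\eta_t\le mh$ and any $|\sigma_t|\le2h$. This set is determined by $x,m,b$. For an integer $g\ge1$, round each $\sigma_t$ to a multiple of $h/g$. This moves every element of $\mathcal A$ by at most $Cmh^{p+1}/g$, into one subspace of dimension at most $Cg$.

Put $\varsigma=\sqrt m\,h^{p+1}$ and take $g=\lceil C\sqrt m\,2^j\rceil$. For each $j\ge0$, the volume bound gives a finite set $\mathcal A_j$ that approximates $\mathcal A$ within $2^{-j}\varsigma$ and satisfies
$$\log|\mathcal A_j|\le C\sqrt m\,2^j(1+j+\log m)\le Cm2^{3j/2}.$$

**Sending the remainder.** Choose $\rho_j\in\mathcal A_j$ within $2^{-j}\varsigma$ of $\rho^\circ$. Draw $J\ge1$ with probabilities $\pi_j$ proportional to $2^{-7j/4}$. Set
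$$Z=\rho_0+(\rho_J-\rho_{J-1})/\pi_J,\qquad x'=x^\circ+Z.$$
The expectation telescopes, so $\mathbb EZ=\rho^\circ$. Moreover,
$$\mathbb E\|Z-\rho^\circ\|^2\le\mathbb E\|Z-\rho_0\|^2\le\sum_{j\ge1}9\cdot4^{-j}\varsigma^2/\pi_j\le C\varsigma^2.$$
Transmit $b$, then $J$ in unary, then the indices of $\rho_0,\rho_{J-1},\rho_J$. This code is prefix-free and determines $x'$. Its expected length is at most $Cm\sum_j\pi_j2^{3j/2}\le Cm$.

Finally, $S_{a'}-\mathrm{id}$ has Lipschitz constant at most $Ch/A$. Hence
$$S_{a'}(x')=y+(Z-\rho^\circ)+(\rho^\circ-\rho)+O(h\|Z\|/A).$$
Take $\xi=Z-\rho^\circ$ and let $\beta$ be the last two terms. The bound on $\beta$ follows from (6) and $\mathbb E\|Z\|\le CAh^{p+1}$. □

### A.3 Proof of Proposition 1

Fix a schedule. Group its steps by the interval $[kh,(k+1)h)$ that contains their starting budget $B_t$. The nonempty groups are blocks. There are at most $n$ of them, so their sizes satisfy $\sum_km_k\le2n$. Their number and sizes can be sent in $O(n)$ bits.

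Start with $x_0=0$ and $a_0=0$. Apply Lemma 1 to each block in turn, with fresh randomness. The decoder recovers every $x_k$, and therefore knows which code is used next. The expected message length is at most $Cn$.

Let $e_k$ be $S_{a_k}(x_k)$ minus the true state after $k$ blocks. For a block of length $\ell_i$, the map $\Psi_i-\mathrm{id}$ is $C\ell_i$-Lipschitz. The $\xi_i$ are martingale differences, so their second moments add. Thus
$$\begin{aligned}\mathbb E\|e_k\|&\le C\sum_{i<k}\ell_i\,\mathbb E\|e_i\|+\mathbb E\Big\|\sum_{i<k}\xi_i\Big\|+\sum_{i<k}\mathbb E\|\beta_i\|\\
&\le C\sum_{i<k}\ell_i\,\mathbb E\|e_i\|+C\sqrt n\,h^{p+1}+Cnh^{p+2}.\end{aligned}$$
Since $nh\le1$, Grönwall's inequality bounds the expected final error by $C\sqrt n\,h^{p+1}$. By Markov's inequality, some outcome has both length and final error at most three times their expected bounds.

Consequently, one list of $\exp(Cn)$ points $x$ serves all schedules. Each point of $K_B$ is within $CB^{p+1}n^{-p-1/2}$ of $\{S_a(x):|a|\le1\}$ for some listed $x$. Choose $n=\lceil CX^\gamma\rceil$ so that this distance is at most $\delta/4$. Each of these sets is a $Ch$-Lipschitz image of a cube of bounded dimension. It has a $\delta/4$-net of size at most $(CB/\delta)^C$. We obtain a $\delta/2$-cover of $K_B$ of size $\exp(CH)$. Choosing a point of $K_B$ in each ball that meets it gives the required net. □

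## B CONSTRUCTION OF THE RETAINED SPACE

Here $f=-\nabla F$, without a cutoff. Let $T_y$ be its Taylor polynomial of degree $p-1$ about $y$. For $\|x\|,\|y\|\le2$ and $A_0=\exp(4)$,
$$\begin{gathered}\|f(x)-T_y(x)\|\le\|x-y\|^p,\qquad\|Df(x)-DT_y(x)\|\le\|x-y\|^{p-1},\\ \|DT_y(x)\|\le A_0,\qquad\|D^2T_y(x)\|\le A_0.\end{gathered}\tag{7}$$
When $p=1$, the second bound reads $\|Df(x)\|\le1$.

Put $\theta=\min\{B,\theta_0\}$ and $q=\theta^{1/(2p)}$. Fix $\theta_0\in(0,1)$, depending only on $p$, small enough that
$$A_0\theta\le q^p/2,\qquad p\le q^{-\gamma/(2p+4)}.\tag{8}$$
Let $J\ge0$ be the least integer with $q^J\le\delta$. Set $\delta_j=\delta q^{j-J}$, so $\delta_0\ge1$ and $\delta_J=\delta$. Let $\mathcal N_j\subset K_B$ be the net from Proposition 1 at radius $\min\{\delta_j,B\}$. Define
$$V_0=\{0\},\qquad V_j=\operatorname{span}\bigcup_{y\in\mathcal N_j}T_y(V_{j-1})\quad(1\le j\le J).$$
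We show that the projector onto $V_J$ satisfies Proposition 2.

### B.1 Accuracy

Take suprema over all schedules and all admissible $t$:
$$a_j=\sup e^{-B_t/\theta}\operatorname{dist}(f(u_t),V_j),\qquad b_j=\sup e^{-(B-B_{t+1})/\theta}\operatorname{dist}(Df(u_t)\lambda_{t+1},V_j).$$
Then $a_0\le3$ and $b_0\le9$. The weights lie between $c$ and $1$, because $B/\theta\le1/\theta_0$. We have
$$u_t=\sum_{i<t}\eta_if(u_i),\qquad\lambda_t=-f(u_N)+\sum_{i\ge t}\eta_iDf(u_i)\lambda_{i+1}.$$
Comparing the weighted sums with integrals gives
$$\operatorname{dist}(u_t,V_j)\le\theta a_je^{B_t/\theta},\qquad\operatorname{dist}(\lambda_t,V_j)\le Ca_j+\theta b_je^{(B-B_t)/\theta}.\tag{9}$$

Let $\Pi$ project onto $V_{j-1}$, and choose $y\in\mathcal N_j$ within $\delta_j$ of $u_t$. The polynomial $T_y$ maps $V_{j-1}$ into $V_j$. Hence $V_j$ contains both $T_y(\Pi u_t)$ and $DT_y(\Pi u_t)\Pi\lambda_{t+1}$. Using these approximants with (7) and (9) yields
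$$a_j\le\delta_j^p+A_0\theta a_{j-1},\qquad b_j\le C\delta_j^{p-1}+Ca_{j-1}+A_0\theta b_{j-1}.$$
By (8) and induction, $a_j\le3\delta_j^p$. Unrolling the second recursion gives
$$b_J\le9q^{pJ}+C\sum_{i<J}\Big(\frac{q^p}2\Big)^i\Big(\delta^{p-1}q^{-i(p-1)}+\delta^pq^{-(i+1)p}\Big)\le C\delta^{p-1}+C\delta^p\theta^{-1/2}.$$
Since $\delta\le B\le\theta/\theta_0$, this is at most $C\delta^{p-1}$. Now (9) and $\theta,\delta\le B$ give both accuracy bounds.

### B.2 Dimension

Put $H_j=\log(1+\dim V_j)$. Counting monomials shows that $T_y(V_{j-1})$ spans at most $(1+\dim V_{j-1})^{p-1}$ dimensions. Therefore $H_j\le\log(2|\mathcal N_j|)+pH_{j-1}$. Proposition 1 gives
$$H_J\le C\sum_{i<J}p^i\Big(q^{i\gamma}X^\gamma+\log\frac{2B}\delta\Big)\le CX^\gamma+CJp^{J-1}\log\frac{2B}\delta.\tag{10}$$
The geometric sum is bounded because (8) gives $pq^\gamma\le q^{\gamma/2}\le\theta_0^{\gamma/(4p)}<1$.

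If $\delta\ge B^{p+2}$, then $q\le B^{1/(2p)}$ gives $J\le2p(p+2)$. Thus (10) is at most $CH(B,\delta)$.

If $\delta<B^{p+2}$, then $X\ge\delta^{-1/(p+2)}$. Minimality of $J$ gives $q^{J-1}>\delta$. Hence $J\le C\log(2/\delta)$, and (8) gives $p^{J-1}\le\delta^{-\gamma/(2p+4)}$. The last term of (10) is at most
$$C\delta^{-\gamma/(2p+4)}\log^2(2/\delta)\le C\delta^{-\gamma/(p+2)}\le CX^\gamma .$$
This proves Proposition 2. □

## C LOWER BOUNDS

Use coordinates $u=(s,x_1,\dots,x_n,z_1,\dots,z_M)$, and call $s$ the clock. Let $v$ and $e_i$ be the unit vectors of $s$ and $z_i$. Put
$$Q(u)=\|u\|^2/4-s.$$
A gradient step on $Q$ maps $u$ to $(1-\eta/2)u+\eta v$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. Let $0<w\le B/32$. The constant $\kappa\in(0,1]$ is fixed in Section C.2 and depends only on $p$.

### C.1 Two families of separated states

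We construct a loss $G=Q+\Gamma(s,x)$ and $M$ partial schedules with three properties.

1. Each partial schedule has total length at most $2B/7$. It ends at a point $y_i$ with $z=0$ and clock $s_i\in[B/8,B/4]$.
2. The points $y_i$ are at least $3w$ apart.
3. All earlier states, and the support of $\Gamma$, lie in $\{s\le\min_is_i-w\}$. Also $\Gamma$ vanishes near the origin.

**The line family.** Take $n=0$, $\Gamma=0$ and $M=\lfloor B/(24w)\rfloor$. Partial schedule $i$ is one step of length $s_i=B/8+3iw$. It ends at $y_i=s_iv$. The three properties are immediate.

**The code family.** Take $n\ge1$ and $h=B/(8n)$. Assume
$$7w\le\kappa h^{p+1}\sqrt n.\tag{11}$$
This implies $w\le h/7$. Define
$$\Gamma(s,x)=-\kappa h^p\sum_{k=1}^nx_k\,\chi\!\left(\frac{4\{(s-(2k-1)h)^2+x_k^2\}}{h^2}\right).$$
Term $k$ is supported in the slab $|s-(2k-1)h|<h/2$.

For $\omega\in\{0,1\}^n$, choose the steps so that the clock visits $0,2h,\dots,2nh$ in order. It also visits $(2k-1)h$ exactly when $\omega_k=1$, and has no other stops. At an even multiple of $h$, $\nabla\Gamma=0$. On arrival at $(2k-1)h$, the coordinate $x_k$ is still zero. There $-\nabla\Gamma$ equals $\kappa h^p$ times the unit vector of $x_k$. Thus the clock always obeys
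$$2-s^+=(1-\eta/2)(2-s).$$
The step from $s$ to $s^+$ has length $(s^+-s)/(1-s/2)$. The total length is at most $(8/7)(B/4)=2B/7$.

After its shift, $x_k$ contracts by the same factors as $2-s$. Its final value is therefore $\omega_kg_k$, where
$$g_k=\frac{\kappa h^{p+1}}{1-(2k-1)h/2}\cdot\frac{2-B/4}{2-2kh}\ge\frac78\kappa h^{p+1}$$
does not depend on $\omega$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^n\exp(-n/8)$ words. A maximal set with pairwise distances above $n/4$ thus has size $M$ with $\exp(n/8)\le M\le2^n$. Use these words. Their endpoints are at least $(7/16)\kappa h^{p+1}\sqrt n\ge3w$ apart. Every $s_i$ equals $B/4$. Earlier states and the support of $\Gamma$ have $s\le B/4-h/2$. This proves the three properties.

### C.2 Output directions and the parameter bound

Extend partial schedule $i$ by a step $B/4$, and then by a step $\ell_i$ that makes the total exactly $B$. Thus $13B/28\le\ell_i\le3B/4$. Under $G$, the two new states are
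$$y_i'=(1-B/8)y_i+(B/4)v,\qquad y_i''=(1-\ell_i/2)y_i'+\ell_iv.$$
Their clocks satisfy $11B/32\le s_i'\le B/2$ and $2B/3\le s_i''\le B$. The points $y_i'$ are at least $21w/8$ apart. Hence the $2M$ open balls of radius $w$ about the $y_i$ and $y_i'$ are disjoint. They avoid the earlier states, the support of $\Gamma$ and the half-space $s\ge3B/5$.

For $S\subseteq\{1,\dots,M\}$, define
$$A_i(u)=-\kappa z_i\left[w^p\chi\!\left(\frac{\|u-y_i\|^2}{w^2}\right)+w^{p-1}(s-s_i')\,\chi\!\left(\frac{\|u-y_i'\|^2}{w^2}\right)\right],\qquad F_S=G+\sum_{i\in S}A_i.$$
Scaling gives $\|D^kA_i\|\le C\kappa w^{p+1-k}$ and $\|D^k\Gamma\|\le C\kappa h^{p+1-k}$ for $k\le p+1$, independently of the dimension. The supports are disjoint. Fix $\kappa$ with $C\kappa\le1/4$. Then every $F_S$ is smooth, belongs to $\mathcal F_p$ and satisfies $\frac14I\preceq D^2F_S\preceq\frac34I$.

Put
$$\zeta=\kappa Bw^p/4,\qquad\Lambda=\kappa Bw^{p-1}\zeta=\kappa^2B^2w^{2p-1}/4.$$
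Then $\Lambda\le\zeta\le w/4$ and $\zeta^2=\Lambda w/4$. Run schedule $i$ on $F_S$. If $i\notin S$, it ends at $y_i''$. If $i\in S$, it moves from $y_i$ to $y_i'+\zeta e_i$. The second cutoff equals one near that point, so the run ends at
$$y_i''+(\ell_i/B)\Lambda v+(1-\ell_i/2)\zeta e_i.\tag{12}$$
The function $\varphi(s)=s^2/4-s$ has $\varphi'\le-1/4$ for $s\le3/2$. Including $i$ in $S$ therefore lowers the terminal loss of schedule $i$ by at least
$$13\Lambda/112-\zeta^2/4\ge\Lambda/10.\tag{13}$$
Neither terminal value depends on the other members of $S$.

**Lemma 2 (Parameter error).** *In either family, let $S=\{1,\dots,M\}$. If $W$ has parameter error at most $\zeta/4$ on the $M$ schedules, then $\operatorname{rank}W\ge3M/4$.*

*Proof.* Let $U$ be the projection of $\operatorname{ran}W$ onto the $z$-coordinates. By (12), $(1-\ell_i/2)\zeta e_i$ is within $\zeta/4$ of $U$. Thus $\operatorname{dist}(e_i,U)\le1/2$. With $\Pi_U$ the projector onto $U$,
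$$\operatorname{rank}W\ge\dim U=\sum_i\|\Pi_Ue_i\|^2\ge3M/4.\qquad\square$$

### C.3 The loss bound for the line family

**Lemma 3 (Polynomial regime).** *In the line family, let $S=\{1,\dots,M\}$. If $W$ has loss error at most $\kappa^2Bw^{2p}/512$ on all schedules of total length $B$, then $\operatorname{rank}W\ge M/2$.*

*Proof.* Put $\rho=\|Pv\|$. The one-step schedule gives $u_1=Bv$ and $\bar u_1=BWv$. Hence
$$Q(\bar u_1)-Q(u_1)=(B-B^2/4)\rho^2.$$
The bumps vanish at $u_1$. They also vanish at $\bar u_1$ if $\rho^2\le1/3$. Otherwise their total value there has magnitude at most $w\le B\rho^2/4$. The loss gap is thus at least $B\rho^2/2$. The hypothesis gives
$$B\rho\le\zeta/4.$$

Suppose $\|We_i\|^2\le1/2$ for some $i$, and run schedule $i$. Note that $|\langle Wv,e_i\rangle|\le\rho$. The state $\bar u_1=s_iWv$ is within $\zeta/4$ of $y_i$, so the first cutoff equals one near it. Therefore
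$$\bar u_2=s_i'Wv+\zeta We_i.$$
This state is within $5\zeta/4<w/2$ of $y_i'$. Its coordinate $\bar z=\langle\bar u_2,e_i\rangle$ satisfies $|\bar z|\le B\rho+\zeta/2\le3\zeta/4$. The last step gives
$$\bar u_3=W(\sigma v+be_i),\qquad\sigma=s_i''+\ell_i\kappa w^{p-1}\bar z,\qquad|b|\le2\zeta.$$
The clock of $\bar u_3$ is at least $2B/3-4\zeta>3B/5$, so $F_S=Q$ there. Since $\varphi(\sigma)\le0$,
$$Q(\bar u_3)=(1-\rho^2)\varphi(\sigma)+b(\sigma/2-1)\langle Wv,e_i\rangle+b^2\|We_i\|^2/4\ge\varphi(\sigma)-2\zeta\rho.$$
By (12), the terminal clock of the full run exceeds $\sigma$ by at least $\ell_i\Lambda/(4B)\ge13\Lambda/112$. Consequently,
$$F_S(\bar u_3)-F_S(u_3)\ge\frac{13\Lambda}{448}-2\zeta\rho-\frac{\zeta^2}4\ge\Lambda\Big(\frac{13}{448}-\frac{3w}{16B}\Big)\ge\frac\Lambda{50}.$$
The assumed tolerance equals $\Lambda w/(128B)$, which is smaller. Thus $\|We_i\|^2>1/2$ for every $i$. Summing gives $\operatorname{rank}W\ge M/2$. □

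### C.4 The loss bound for the code family

**Lemma 4 (Exponential regime).** *In the code family, let $0<\varepsilon\le\Lambda/100$ and $r\ge1$. Suppose that every $F_S$ admits a projector of rank at most $r$ with loss error at most $\varepsilon$ on the $M$ schedules. Then $M\le Cn^2r^2\varepsilon^{-5}$.*

*Proof.* We give each $S$ a short description. Fix $S$ and its projector $W$. Put $\nu=c\varepsilon$, with $c$ small, and define
$$S_0=\{i\in S:\|We_i\|>\nu\},\qquad m=1+n+\lfloor r/\nu^2\rfloor.$$
Since $\sum_i\|We_i\|^2\le r$, we have $|S_0|\le r/\nu^2$.

**Removing weakly retained outputs.** Let $i\in S\setminus S_0$, and let $u\in\operatorname{ran}W$ have norm at most $2$. Then $|z_i|=|\langle u,We_i\rangle|\le2\nu$. The function $A_i$ is $z_i$ times a function whose value and gradient are bounded by $C$. Hence
$$|A_i(u)|+\|W\nabla A_i(u)\|\le C\nu.$$
At most one $A_i$ is active at any point. By Grönwall's inequality, replacing $F_S$ by $F_{S_0}$ changes each restricted terminal loss by at most $C\nu$.

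**Describing the projector.** Let $L$ be the span of the clock direction, the $x$-directions and the $e_i$ with $i\in S_0$. Then $\dim L\le m$. The loss $F_{S_0}$ depends only on $\|u\|^2$ and the projection of $u$ onto $L$. Thus $\nabla F_{S_0}(u)\in L+\mathbb Ru$, and every restricted run stays in $U=WL$. The projector onto $U$ agrees with $W$ on $L+U$, so it produces the same runs.

Fix a subspace $L'\supseteq L$ of dimension $\min\{d,2m\}$, determined by $S_0$. Some orthogonal map fixes $L$ pointwise and sends $U$ into $L'$. It preserves $F_{S_0}$. The projector onto the image of $U$ therefore gives the same restricted losses.

The projectors onto subspaces of $L'$ contain a $\nu$-net in operator norm of size at most $(3/\nu)^{4m^2}$. Fix one such net for each $S_0$. Replace our projector by a nearest member $W'$. By Grönwall's inequality, each restricted terminal loss changes by at most $C\nu$.

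**Counting.** The pair $(S_0,W')$ determines all $M$ full terminal losses of $F_S$ within $\varepsilon+C\nu\le2\varepsilon<\Lambda/20$. By (13), it determines $S$. Therefore
$$2^M\le(M+1)^m(3/\nu)^{4m^2}.$$
Since $\log(M+1)\le n+1\le m$, we get $M\le Cm^2\log(3/\nu)$. Substituting $m\le3nr/\nu^2$ proves the claim. □

### C.5 Proof of the lower bounds in Theorem 1

All losses above obey the additional conditions in the theorem, and all schedules used have total length $B$. Let $r_{\rm par}$ and $r_{\rm loss}$ be the required ranks under those conditions, at the tolerances in (3). They are at most $R_{\rm par}$ and $R_{\rm loss}$.

First use the line family with $w=B(\delta/B)^{1/3}$. Then
$$\frac{B\delta^p}{Bw^p}\le(\delta/B)^{2/3},\qquad\frac{B^2\delta^{2p-1}}{Bw^{2p}}=(\delta/B)^{4p/3-1}\le(\delta/B)^{1/3}.$$
For small $c_0$, we have $w\le B/32$ and the tolerances satisfy Lemmas 2 and 3. Both ranks are then at least $(B/\delta)^{1/3}/96$. After decreasing $c_0$ if necessary,
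$$\log r_{\rm par},\ \log r_{\rm loss}\ \ge\ c\log(2B/\delta).\tag{14}$$
This proves the lower bounds whenever $X$ is at most a constant $X_0\ge1$.

For $X>X_0$, use the code family with $w=C_1\delta$. Choose $C_1$ so that $B\delta^p\le\zeta/4$ and $\varepsilon:=B^2\delta^{2p-1}\le\Lambda/100$. Condition (11) holds for
$$n=\left\lfloor\Big(\frac{\kappa X}{7\cdot8^{p+1}C_1}\Big)^\gamma\right\rfloor.$$
For $X_0$ large, $n\ge\max\{1,cX^\gamma\}$. Also $w\le h/7\le B/32$. Lemma 2 gives $\log r_{\rm par}\ge cX^\gamma$. Lemma 4 and $M\ge\exp(n/8)$ give
$$X^\gamma\le C\log r_{\rm loss}+C\log(2/\varepsilon).$$
Since $X\ge1$, we have $\delta\le B^2$. Hence $\varepsilon\ge\delta^{2p}\ge(\delta/B)^{4p}$. By (14), $\log(2/\varepsilon)\le C\log r_{\rm loss}$. Therefore $\log r_{\rm loss}\ge cX^\gamma$ as well. Combining these bounds with (14) completes the proof. □

### C.6 Proofs of the corollaries

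*Proof of Corollary 1.* Use the code family with $B=1$, $n=\lceil8\log d\rceil$ and equality in (11). Keep only $M=d-1-n$ codewords and their output coordinates. For large $d$, we have $3M/4>d/2$. By Lemma 2, a projector of rank at most $d/2$ has error above
$$\zeta/4\ge cn^{-p(p+1/2)}$$
on one of the $M$ schedules. Each has at most $2n+2$ steps. □

*Proof of Corollary 2.* Among the families used in Section C.5, take one with the largest $M$. Then $\log M\ge cH(B,\delta)$ and $\kappa w^p\ge16\delta^p$. Let $W$ project onto $\{z=0\}$. On this subspace, $P\nabla G$, $A_i$ and $W\nabla A_i$ all vanish. Thus $G$ and every $F_{\{i\}}$ have identical restricted runs and restricted losses.

Every report for $G$ is zero. A report for $F_{\{i\}}$ is also zero unless its state lies in one of the two balls of $A_i$. Suppose the procedure certifies $G$ after fewer than $M$ reports. The balls are disjoint, so it has missed both balls for some $i$. It then receives the same answers on $F_{\{i\}}$ and certifies that loss too. But $y_i$ is a restricted state, and $\|P\nabla F_{\{i\}}(y_i)\|=\kappa w^p>\delta^p$. That certificate is false. □
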